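# A SHORT PROOF OF VARAIYA'S THEOREMS ON THE CONTROL OF FINITE MARKOV CHAINS WITH A SINGLE ERGODIC CLASS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A finite Markov chain is to be controlled at least average cost. The control sets are compact, the data are continuous, and every stationary strategy has a single ergodic class. For this problem Varaiya gave a necessary and sufficient condition for optimality. He also gave a differential equation along which a bound on the excess cost, unless already zero, decreases strictly to zero. We derive both results from one inequality, proved by the pigeonhole principle. The inequality also gives an explicit exponential rate of convergence.

## 1. Introduction

Let $x_t$, $t=0,1,\ldots$, be a finite Markov chain whose transitions depend on a control. A stationary strategy $u$ applies the control $u(i)$ in state $i$, and its average cost is

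$$J(u)=\lim_{T\to\infty}\frac1{T+1}\,E\sum_{t=0}^{T}k(x_t,u(x_t)).\tag{1.1}$$

We assume compact control sets, continuous data, and a single ergodic class for each $u$. The class may change with $u$, and no state need be recurrent under all strategies.

Under these assumptions Varaiya [1] characterized the optimal strategies, bounded the excess cost of the others, and gave an algorithm that drives the bound to zero. His main result is the convergence of the algorithm (Theorem 5.1), from which he deduces the necessity of the optimality condition (Theorem 3.2). The proofs occupy seven lemmas in his appendix. They involve Euler approximations, an induction on sets of extremal states, a boundedness argument and an analysis of limit points.

We prove both theorems in three steps.

1. Along the algorithm, the vector whose extreme components bracket the minimum cost satisfies a linear equation.
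2. For such an equation, the distance from either end of the initial bracket spreads to all states from a set that some strategy keeps closed.
3. Any two such sets have a common state.

It follows that the bracket shrinks by a fixed factor in a fixed time, and the rest is integration. The existence of a solution of the optimality equation is a consequence, and is not needed beforehand.

Our theorems contain those with the same numbers in [1], and no result of [1] is used. Earlier work is discussed in Section 5, and the main proofs are completed in the Appendix.

## 2. Problem Formulation

Let $S=\{1,\ldots,s\}$ be the set of states. In state $i$ a control $v$ is chosen from a nonempty compact set $U(i)$. The cost $k(i,v)$ and the transition probabilities $p_{ij}(v)$ are continuous in $v$. A strategy is an element $u$ of $U=U(1)\times\cdots\times U(s)$. It determines the matrix $P(u)=\{p_{ij}(u(i))\}$ and the column vector $k(u)=\{k(i,u(i))\}$. We write $\mathbf 1=(1,\ldots,1)'$, and inequalities between vectors are componentwise.

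**Ergodicity Assumption** Every $P(u)$, $u\in U$, has exactly one ergodic class.

This is assumed in all that follows. A set $A\subset S$ is *closed* under $u$ if $p_{ij}(u(i))=0$ for $i\in A$, $j\notin A$.

We use two standard facts about finite chains [2, Ch. V]. Every nonempty closed set contains an ergodic class. When that class is unique, there is a unique probability row vector $\pi(u)=\pi(u)P(u)$, it is positive exactly on the class, and from any initial state

$$J(u)=\pi(u)k(u).\tag{2.1}$$

The *strong ergodicity assumption*, used only where it is named, is that every $\pi(u)$ is strictly positive. Put $J^*=\inf_U J(u)$, and call $u$ *optimal* if $J(u)=J^*$.

## 3. Optimality Conditions

For $c\in R^s$ define

$$Q(u)=P(u)-I,\qquad H(c,u)=Q(u)c+k(u),\qquad h_i(c)=\min_{u\in U}H_i(c,u).$$

Since $H_i$ depends on $u$ only through $u(i)$, one strategy attains all $s$ minima. We call it a *minimizer* for $c$. In the maximum norm each $H_i(\cdot,u)$ has Lipschitz constant 2, and hence so does $h$. Also $Q(u)\mathbf 1=0$ and $\pi(u)Q(u)=0$, so that

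$$\pi(u)H(c,u)=J(u)\quad\text{for all }c,u.\tag{3.1}$$

As in [1], $c$ is an *optimal dual variable* if for some number $\gamma$

$$h(c)=\gamma\mathbf 1.\tag{3.2}$$

**Theorem 3.1** Suppose (3.2) holds. Then $\gamma=J^*$, and $u$ is optimal if and only if

$$H_i(c,u)=\gamma\quad\text{whenever }\pi_i(u)>0.\tag{3.3}$$

In particular every minimizer for $c$ is optimal.

**Proof** By (3.1),
$$J(u)-\gamma=\sum_i\pi_i(u)\,[H_i(c,u)-h_i(c)].$$
The terms are nonnegative. They all vanish exactly when (3.3) holds, as it does for a minimizer. □

The difficulty lies in solving (3.2).

**Theorem 3.2** An optimal dual variable exists. Consequently $u$ is optimal if and only if there are $\gamma,c$ satisfying (3.2) and (3.3).

The proof is in the Appendix. Under strong ergodicity (3.3) reads $H(c,u)=\gamma\mathbf 1$, which gives Theorem 3.4 of [1].

## 4. Bounds

Put
$$\bar h(c)=\max_i h_i(c),\qquad \underline h(c)=\min_i h_i(c),\qquad B(c)=\bar h(c)-\underline h(c).$$
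The optimal dual variables are the zeros of $B$. We recall the bound of [1], with its proof.

**Theorem 4.1** If $u$ is a minimizer for $c$, then
$$\underline h(c)\le J^*\le J(u)\le\bar h(c),$$
and so $J(u)-J^*\le B(c)$.

**Proof** For any strategy $w$, (3.1) gives $J(w)\ge\pi(w)h(c)\ge\underline h(c)$. For the minimizer it gives $J(u)=\pi(u)h(c)\le\bar h(c)$. □

## 5. An Algorithm

The algorithm of [1] is a continuous-time relative of White's method [3]. Discrete versions of it appear in [4].

Two other kinds of convergence proof are known for such methods. The first starts from a known solution of the optimality equation and applies a general theorem on flows. Monotone flows are used in [5, Sec. 3.2], under an irreducibility assumption. Nonexpansive flows are used in [6] and [7], for finite control sets. These arguments do not address the strict decrease of $B$.

The second kind is the closest to ours. Federgruen, Schweitzer and Tijms [8] showed, for finite control sets, that a power of the damped dynamic programming operator is a contraction modulo constants. Akian, Gaubert, Naepels and Terver [9] improved the rate and extended the result to games. They show that the rows of certain matrix products overlap, estimate the Dobrushin coefficient through the least positive transition probability, and pass to the nonlinear operator by nonsmooth analysis. Our argument needs none of these steps. Indeed, with compact control sets there may be no least positive transition probability.

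Theorem 3.2 by itself has other proofs; see [10] and [9, Theorem 11]. The familiar one, which lets a discount factor tend to one, is about as short as the direct proof that ends our Appendix. It needs a fixed point theorem and convergent subsequences where ours needs a geometric series, and it says nothing about the algorithm.

Several of our devices are borrowed. The splicing of strategies in Lemma 5.1 occurs in [1]. Nested sets with geometrically decreasing thresholds are used in work on consensus [11], [12]. Lemma 5.2 has the form of a Harnack inequality, and we apply it in the classical way [13], to the distances from the maximum and from the minimum. Lemma A1 rests on the envelope argument [14].

For nonempty $A\subset S$ define

$$\ell(A)=\max_{i\in A}\ \min_{v\in U(i)}\ \sum_{j\notin A}p_{ij}(v).$$

Call $A$ a *trap* if $\ell(A)=0$. The minima are attained, so the traps are the nonempty sets that are closed under some strategy. Let $\delta\in(0,1]$ be the smallest of the finitely many positive values of $\ell$, with $\delta=1$ if there are none.

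**Lemma 5.1** Any two traps intersect. Under strong ergodicity $S$ is the only trap.

**Proof** Suppose disjoint traps $A,A'$ are closed under $u,u'$ respectively. Both are closed under the strategy that follows $u$ on $A$ and $u'$ elsewhere, so this strategy has two ergodic classes, a contradiction. For the second assertion, a trap contains an ergodic class, which under strong ergodicity is $S$. □

**Lemma 5.2** Let $0<\tau\le1$. Let $z^0,\ldots,z^s$ be nonnegative vectors such that, for some strategies $u^n$,

$$z^{n+1}\ge z^n+\tau P(u^n)z^n,\qquad 0\le n<s.\tag{5.1}$$

Then there is a trap $A$ such that

$$\min_j z^s_j\ge(\delta\tau)^s z^0_i\quad\text{for all }i\in A.$$

**Proof** Put
$$b_n=(\delta\tau)^{n-s}\min_j z_j^s,\qquad A_n=\{i\mid z_i^n\le b_n\}.$$
Since $z^n$ is nondecreasing and $b_n$ is nonincreasing, $A_0\supset A_1\supset\cdots\supset A_s\ne\emptyset$. These are $s+1$ nested nonempty subsets of $S$, so $A_n=A_{n+1}$ for some $n<s$. Call this set $A$.

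If $A$ were not a trap, some $i\in A$ would have $\sum_{j\notin A}p_{ij}(u^n(i))\ge\delta$. As $z_j^n>b_n$ for $j\notin A$, (5.1) would give $z_i^{n+1}>\tau\delta b_n=b_{n+1}$, contrary to $i\in A_{n+1}$. So $A$ is a trap, and $A\subset A_0$ is the required inequality. □

We can now state the main theorem. Equation (5.2) below is (5.5) of [1], after cancelling the multiple of $\mathbf 1$ that is subtracted from $h$ there.

**Theorem 5.1** Under the ergodicity assumption, the equation

$$\frac{dc}{dt}=f(c):=h(c)-s^{-1}[h(c)'\mathbf 1]\,\mathbf 1,\qquad c(0)=c_0,\tag{5.2}$$

has the following properties for every $c_0\in R^s$.

(i) It has a unique solution $c(t)$, defined for all $t\ge0$.

(ii) There is exactly one optimal dual variable $c^*$ with $(c^*)'\mathbf 1=c_0'\mathbf 1$, and $c(t)\to c^*$.

(iii) $\bar h(c(t))$ is nonincreasing, $\underline h(c(t))$ is nondecreasing, both tend to $J^*$, and

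$$B(c(t))\le\big[1-(\delta/e)^s\big]^{\lfloor t/s\rfloor}B(c_0).\tag{5.3}$$

If $B(c_0)>0$, then $B(c(t))$ is strictly decreasing. If in addition strong ergodicity holds, then $\bar h(c(t))$ and $\underline h(c(t))$ are both strictly monotonic.

When $B(c_0)=0$ the solution is constant. The theorem goes beyond that of [1] in giving a rate, and in giving a unique limit without strong ergodicity.

## Appendix: Proofs of Theorems 3.2, 5.1

Since $f$ is globally Lipschitz, (5.2) has a unique solution, forward and backward in time. This proves Theorem 5.1(i). Put $y(t)=h(c(t))$. The functions $y(t)$, $\bar h(c(t))$ and $\underline h(c(t))$ are locally Lipschitz, so they are differentiable almost everywhere and are the integrals of their derivatives.

**Lemma A1** For almost every $t$ there is a strategy $u_t$ with

$$\dot y(t)=Q(u_t)y(t).\tag{A1}$$

Moreover $\bar h(c(t))$ is nonincreasing and $\underline h(c(t))$ is nondecreasing.

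**Proof** Fix $t>0$ at which the three functions are differentiable, and let $u_t$ be a minimizer for $c(t)$. Each component of $r\mapsto H(c(r),u_t)-y(r)$ is nonnegative and vanishes at $r=t$, so its derivative vanishes there. Hence $\dot y=Q(u_t)\dot c=Q(u_t)y$, because $Q(u_t)\mathbf 1=0$.

Let $y_i(t)$ be a largest component of $y(t)$. The same reasoning, applied to $\bar h(c(r))-y_i(r)$, gives
$$\frac d{dt}\bar h(c(t))=\dot y_i=\sum_jp_{ij}(u_t(i))(y_j-y_i)\le0.$$
For a smallest component the sum is nonnegative, which gives the assertion about $\underline h$. □

Only pointwise inequalities are drawn from (A1), so $u_t$ need not be measurable in $t$.

**Lemma A2** Put $M=\bar h(c_0)$, $m=\underline h(c_0)$ and $\eta(t)=e^{-t}(\delta t/s)^s$. For each $0<t\le s$ there are traps $A,A'$ such that

$$M-\bar h(c(t))\ge\eta(t)\,[M-h_i(c_0)],\qquad i\in A,\tag{A2}$$

$$\underline h(c(t))-m\ge\eta(t)\,[h_i(c_0)-m],\qquad i\in A'.\tag{A3}$$

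**Proof** Let $z(r)$ be either $e^r[M\mathbf 1-y(r)]$ or $e^r[y(r)-m\mathbf 1]$. By Lemma A1, $z\ge0$ and, almost everywhere,
$$\dot z=z+Q(u_r)z=P(u_r)z.$$
In particular $z$ is nondecreasing.

Put $\tau=t/s$ and $z^n=z(n\tau)$, and let $u^n$ minimize every component of $P(u)z^n$. For almost every $r\ge n\tau$,
$$\dot z(r)\ge P(u_r)z^n\ge P(u^n)z^n.$$
Integration over $[n\tau,(n+1)\tau]$ gives (5.1). For the two choices of $z$, the conclusion of Lemma 5.2 is (A2) and (A3) respectively. □

**Proof of Theorem 5.1** By Lemma 5.1 there is a state $i\in A\cap A'$. Adding (A2) and (A3) at this state gives $B(c_0)-B(c(t))\ge\eta(t)B(c_0)$. Any point of the trajectory can serve as $c_0$, so

$$B(c(r+t))\le[1-\eta(t)]\,B(c(r)),\qquad r\ge0,\quad 0<t\le s.\tag{A4}$$

Since $\eta(s)=(\delta/e)^s$ and $B(c(t))$ is nonincreasing, (5.3) follows.

*Convergence.* We have $|f_i(c)|\le B(c)$, so by (5.3) $\dot c$ is integrable on $[0,\infty)$. Thus $c(t)$ has a limit $c^*$, and $B(c^*)=0$ by continuity. Theorem 3.1 gives $h(c^*)=J^*\mathbf 1$, so both bounds tend to $J^*$. Also $(c^*)'\mathbf 1=c_0'\mathbf 1$, because $f(c)'\mathbf 1=0$.

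*Strictness.* Suppose $B(c_0)>0$. The zeros of $B$ are the equilibria of (5.2), so by uniqueness of solutions $B(c(r))>0$ for all $r$. Then (A4) shows that $B(c(r))$ decreases strictly.

Under strong ergodicity $A=A'=S$. We may then take $h_i(c_0)=m$ in (A2) and $h_i(c_0)=M$ in (A3). Starting from $c(r)$, each bound therefore moves by at least $\eta(t)B(c(r))>0$ in time $t\in(0,s]$.

*Uniqueness.* Let $c,\xi$ be optimal dual variables, so that $h(c)=h(\xi)=J^*\mathbf 1$. Put $d=c-\xi$ and let $u$ be a minimizer for $c$. Then
$$Q(u)d=h(c)-H(\xi,u)\le0,$$
that is, $\sum_jp_{ij}(u(i))(d_j-d_i)\le0$ for all $i$. Hence the set where $d$ is smallest is closed under $u$, and is a trap. Exchanging $c$ and $\xi$ shows that the set where $d$ is largest is also a trap. The two sets intersect, so $d$ is a multiple of $\mathbf 1$. If $c'\mathbf 1=\xi'\mathbf 1$, then $d=0$. □

**Proof of Theorem 3.2** The limit $c^*$ satisfies (3.2), and Theorem 3.1 gives the rest. □

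**Remark** If only Theorem 3.2 is wanted, Lemmas 5.1 and 5.2 yield it without any calculus. Take any $c^0$ and use the damped iteration, as in [8], [9],
$$c^{n+1}=c^n+\tfrac12f(c^n).$$
Put $y^n=h(c^n)$ and let $u^n$ be a minimizer for $c^n$. Taking $u=u^{n+1}$ and $u=u^n$ in the identity $H(c^{n+1},u)=H(c^n,u)+\tfrac12Q(u)y^n$ gives

$$\tfrac12[I+P(u^{n+1})]\,y^n\le y^{n+1}\le\tfrac12[I+P(u^n)]\,y^n.$$

So $B(c^n)$ is nonincreasing. With $M=\bar h(c^0)$ and $m=\underline h(c^0)$, the sequences $2^n(M\mathbf 1-y^n)$ and $2^n(y^n-m\mathbf 1)$ are nonnegative and satisfy (5.1) with $\tau=1$. Adding the two conclusions of Lemma 5.2 at a state common to the two traps gives
$$B(c^s)\le[1-(\delta/2)^s]\,B(c^0).$$
The same holds starting from any $c^n$, so $\sum_nB(c^n)<\infty$. Since $|f_i|\le B$, the sequence $c^n$ converges to a zero of $B$.

## References

[1] P. Varaiya, "Optimal and suboptimal stationary controls for Markov chains," Memorandum UCB/ERL 77/17, University of California, Berkeley, 1977.

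[2] J. L. Doob, *Stochastic Processes*, New York: Wiley, 1953.

[3] D. J. White, "Dynamic programming, Markov chains, and the method of successive approximations," J. Math. Anal. Appl. 6, 373-376, 1963.

[4] J. Popyack, R. Brown and C. White, "Discrete versions of an algorithm due to Varaiya," IEEE Trans. Automatic Control 24, 503-504, 1979.

[5] A. Arapostathis and V. S. Borkar, "A relative value iteration algorithm for non-degenerate controlled diffusions," arXiv:1110.1273, 2011.

[6] J. Abounadi, D. Bertsekas and V. S. Borkar, "Learning algorithms for Markov decision processes with average cost," SIAM J. Control Optim. 40, 681-698, 2001.

[7] Y. Wan, H. Yu and R. S. Sutton, "On convergence of average-reward Q-learning in weakly communicating Markov decision processes," arXiv:2408.16262, 2024.

[8] A. Federgruen, P. J. Schweitzer and H. C. Tijms, "Contraction mappings underlying undiscounted Markov decision problems," J. Math. Anal. Appl. 65, 711-730, 1978.

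[9] M. Akian, S. Gaubert, U. Naepels and B. Terver, "Solving irreducible stochastic mean-payoff games and entropy games by relative Krasnoselskii-Mann iteration," arXiv:2305.02458, 2023.

[10] P. J. Schweitzer, "On undiscounted Markovian decision processes with compact action spaces," RAIRO Recherche Opérationnelle 19, 71-86, 1985.

[11] N. Vaidya, L. Tseng and G. Liang, "Iterative approximate Byzantine consensus in arbitrary directed graphs," arXiv:1201.4183, 2012.

[12] H. J. LeBlanc, H. Zhang, X. Koutsoukos and S. Sundaram, "Resilient asymptotic consensus in robust networks," IEEE J. Selected Areas in Communications 31, 766-781, 2013.

[13] J. Moser, "On Harnack's theorem for elliptic differential equations," Comm. Pure Appl. Math. 14, 577-591, 1961.

[14] P. Milgrom and I. Segal, "Envelope theorems for arbitrary choice sets," Econometrica 70, 583-601, 2002.
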